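# Optimal worst-case bond dimension for quantum functions from lattice dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function tensor cross interpolation (FTCI) can learn a time-evolved expectation value as a matrix product state with one leg per Hamiltonian coupling. We determine the bond dimension this requires in the worst case. Consider bounded nearest-neighbor Hamiltonians in $D$ dimensions that depend affinely on a fixed number $h\ge2$ of couplings, and a local observable measured at time $t$. For any fixed, sufficiently small absolute error, the worst-case bond dimension over all system sizes is $\Theta(t^{(D+1)\lfloor h/2\rfloor})$. The upper bound follows from locality. Our main result is the lower bound, which holds for all function dictionaries and all orderings of the couplings. It is attained by one engineered, time-independent, translation-invariant Hamiltonian, with a product initial state that depends on $t$. This system measures the ratios of its own couplings to a precision given by the inverse space-time volume of its light cone. For even $h$, FTCI needs as many queries on this example as a complete grid, up to a constant factor.

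## I. Introduction

Quantum devices are expensive to run, and one often needs their output for many settings of a few control parameters. This motivates classical surrogates, which are trained on the device and then evaluated without it [1]. Shin, Sweke and Eisert [2] recently proposed building such surrogates by tensor cross interpolation [3]. Their algorithm, FTCI, expands the input–output map, or *quantum function*, in a product of local dictionaries. It stores the coefficients as a matrix product state (MPS), whose bond dimension sets the cost.

A principal application is Hamiltonian dynamics. For a Heisenberg chain with four couplings, $n$ spins and $K$ Trotter steps, the representation of Ref. [2] permits a bond dimension of order $(Kn)^2$. Much smaller values suffice numerically at unit time. That work leaves open which physical families provably admit small bond dimension. We therefore ask:

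*How small a bond dimension can be guaranteed for local Hamiltonian dynamics?*

Locality gives a first answer. A local observable is influenced by a space-time region of volume $O(t^{D+1})$, so it cannot resolve a coupling more finely than about $t^{-(D+1)}$. It is not obvious that a *static* Hamiltonian can reach this resolution. Indeed, the overall scale of the Hamiltonian can only be resolved to about $1/t$. We show that the light-cone resolution is attained in all other directions at once, throughout a parameter region of constant size. The resulting function has the largest possible order of Schmidt rank across every bipartition of the couplings.

In Section II we define the setting and state the matching bounds. In Section III we construct the Hamiltonian and deduce the lower bound. Section IV gives the consequences for FTCI, and Section V discusses earlier work. The longer proofs are in the appendices.

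## II. Lattice quantum functions and their bond dimension

We fix the lattice dimension $D\geq1$ and the number of couplings $h\ge2$.

**Definition 1 (Lattice quantum function).** Let $\Lambda\subset\mathbb Z^D$ be a finite box with finitely many qubits per site, and let

$$H(J)=\sum_{e}\Big(H_{e,0}+\sum_{a=1}^hJ_aH_{e,a}\Big),\qquad J\in[-1,1]^h. \tag{1}$$

Each $H_{e,a}$ is Hermitian, has norm at most one, and acts on the nearest-neighbor edge $e$. We call $H$ *homogeneous* if all $H_{e,0}$ vanish. Let $O$ be a convex combination of single-site observables of norm at most one, and let $|\psi\rangle$ be independent of $J$. The associated function is

$$f(J)=\langle\psi|U(J)^\dagger OU(J)|\psi\rangle .$$

Here $U(J)$ is either $e^{-iH(J)t}$ or a product formula $\big(\prod_{b=1}^Be^{-iH^{(b)}(J)t/K}\big)^K$. In the latter case, the blocks have the form (1) and sum to $H$ edge by edge.

Implicit constants may depend on $D$, $h$ and $B$. Any other constant bound on the terms is absorbed by rescaling time. In particular, the staggered magnetization of the Heisenberg chain in Ref. [2] is covered, with $D=1$ and $h=4$.

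Unless stated otherwise, errors are root-mean-square (RMS) errors over $[-1,1]^h$. For $\emptyset\ne A\subsetneq[h]$, let $r_A(f,\varepsilon)$ be the least $r$ for which $f$ is within $\varepsilon$ of a sum

$$\sum_{i=1}^ru_i(J_A)\,v_i(J_{[h]\setminus A}).$$

Let $\chi(f,\varepsilon)$ be the least bond dimension of an MPS $\mathbf C$ such that $\mathbf C\cdot\bigotimes_a\mathbf B^{(a)}(J_a)$ is within $\varepsilon$ of $f$. We minimize over all dictionaries $\mathbf B^{(a)}$ and all orderings of the $h$ legs.

### A. An upper bound independent of system size

**Proposition 1 (Light-cone bound).** For $t\ge1$ and $0<\varepsilon\le1/2$, every lattice quantum function is uniformly within $\varepsilon$ of a polynomial of degree less than

$$Q=O\big(t\,(t+\log(1/\varepsilon))^D\big)$$

in each coupling. Hence $r_A(f,\varepsilon)\le Q^{\min(|A|,h-|A|)}$ and $\chi(f,\varepsilon)\le Q^{\lfloor h/2\rfloor}$. The implicit constant is independent of $\Lambda$, $K$, $\psi$ and the number of qubits per site.

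The proof combines standard tools and is given in Appendix A.

### B. The matching lower bound

**Theorem 1 (Every cut is saturated).** There are a homogeneous, translation-invariant Hamiltonian of the form (1), a single-qubit observable $O$, and constants $c,C,t_0>0$ with the following property. For every $t\ge t_0$ there is a product state such that

$$r_A(f,2^{-h-3})\ \ge\ c\,t^{(D+1)\min(|A|,h-|A|)}\qquad\text{for all }\emptyset\ne A\subsetneq[h].$$

This holds on every box containing all sites within distance $Ct$ of $O$. It holds for exact evolution, and for product formulas with $K\ge Ct^{D+2}$.

We make three remarks.

1. **Optimality.** Every ordering has a cut with $|A|=\lfloor h/2\rfloor$. For fixed $\varepsilon\le2^{-h-3}$ and $t\to\infty$, we obtain
   $$\sup_f\chi(f,\varepsilon)=\Theta\big(t^{(D+1)\lfloor h/2\rfloor}\big).$$
   The cuts with $|A|=1$ show that the optimal worst-case dictionary size is $\Theta(t^{D+1})$. For chains with four couplings, these quantities are $\Theta(t^4)$ and $\Theta(t^2)$.

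2. **Other networks.** One function saturates all cuts. It therefore saturates every edge of every tree tensor network whose leaves are the couplings.

3. **Trigonometric dictionaries.** The upper bound on $\chi$ also holds for any dictionaries whose product spans $f$, such as those of Ref. [2]. Project each leg of the approximant orthogonally onto its dictionary in $L^2[-1,1]$. This projection fixes $f$ and increases neither the RMS error nor the bond dimension.

## III. A Hamiltonian that measures its own couplings

### A. The key step: Couplings as gates

With external control, one could prepare a GHZ state on $t^D$ sites, expose it to a field $J_a$ for time $t$, and decode it. In a static system, the field is also present during preparation and decoding. The two branches then differ in field energy by an unknown amount of order $t^D$, which the mechanism creating them would have to supply.

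We avoid this problem by putting the couplings into hopping amplitudes.

**Observation 1 (Linear couplings give unitary hops).** If $J_h>0$ and $\zeta$ is a Hermitian operator with $\zeta^2=1$, then

$$J_h+iJ_a\zeta=\sqrt{J_h^2+J_a^2}\;e^{i\theta_a\zeta},\qquad\theta_a=\arctan(J_a/J_h). \tag{2}$$

A particle hopping with this amplitude applies the gate $e^{i\theta_a\zeta}$, while its hopping strength is independent of $\zeta$. A gas of such particles can apply order $t^{D+1}$ gates inside a light cone.

### B. The model

Each site holds one *memory* qubit and has $S=2D+h$ *lanes*. At a given site, a lane is either empty or holds one particle. A particle carries a flag, active or passive, and three qubits called *data*, *accumulator* and *pointer*. Each site also stores one instruction per lane, drawn from a finite alphabet. Flags and instructions never change.

Lane $s$ has a direction $\hat n_s$ along a lattice axis. Let $T_{s,x}$ move the particle in that lane from $x$ to $x+\hat n_s$, together with its internal state. It vanishes unless the source is occupied and the target is empty. We set $H=\sum_sH_s$, with two kinds of lanes.

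**Logic lanes.** For $2D+1$ lanes,

$$H_s=J_h\sum_xT_{s,x}V_{s,x}+\text{h.c.}$$

If the particle at $x$ is active, $V_{s,x}$ applies the gate named by the local instruction to its three qubits and the memory at $x$. Otherwise it is the identity. The available gates are the identity, the Hadamard, $\pi/8$, CNOT and SWAP gates on any of these qubits, and their pointer-controlled versions on the other three qubits.

**Sensing lanes.** For each $a<h$ there is one lane with

$$H_s=\sum_xT_{s,x}\,(J_h+iJ_a\zeta_{s,x})+\text{h.c.}$$

Its instructions are *off*, *light* and *heavy*. The diagonal operator $\zeta_{s,x}$ equals $+1$ if the particle is active, the memory is $1$, and the site is either heavy or is light with the particle's pointer equal to $1$. Otherwise it equals $-1$. By Eq. (2), a hop applies the scalar $e^{-i\theta_a}$ times the gate $V_{s,x}=e^{i\theta_a(1+\zeta_{s,x})}$.

This Hamiltonian is homogeneous, nearest-neighbor and translation invariant. It depends only on $D$ and $h$, and each site fits into a constant number of qubits. We suppress the constant rescaling that makes its terms have norm at most one. The observable $O$ is Pauli $Z$ on one memory qubit.

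### C. Running the lanes in order

We restrict to $J\in[1/2,1]^h$, where every lane has a hopping strength $\rho_s\in[1/2,2]$. Put

$$L=\Big\lfloor\frac{t}{32\cdot384^{S-1}}\Big\rfloor,\qquad d_s=384^{s-1}L,\qquad n_0=\lceil4t\rceil .$$

All instructions outside the cube $\mathcal Q=\{0,\dots,L-1\}^D$ will be trivial.

Consider a line of lane $s$ that meets $\mathcal Q$. Give it a coordinate increasing along $\hat n_s$, so that the cube occupies $0,\dots,L-1$. Fill the $n_0$ consecutive sites ending at $-d_s$ with particles. We call this block a *train*. Its leading $N_s\le L$ particles are active and the others are passive. Lines that miss $\mathcal Q$ are empty.

Let $V_{i,x}$ be the gate applied when the $i$th particle from the front hops from $x$ to $x+1$. The *sweep* $U_s$ applies, on each line, the gates $V_{1,0},\dots,V_{1,L-1}$, then $V_{2,0},\dots,V_{2,L-1}$, and so on through particle $N_s$.

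**Lemma 1 (Autonomous sweeps).** On $\mathbb Z^D$, the reduced state of the particle qubits and the memories in $\mathcal Q$ at time $t$ is within trace distance $e^{-\Omega(t)}$ of the result of applying $U_S\cdots U_1$ to their initial state. This holds uniformly for $J\in[1/2,1]^h$.

The passive particles push the active ones through the cube, and the distances $d_s$ make the lanes act one after another. Appendix B gives the proof.

### D. Programming the quantum function

We use $D$ sweeps to create GHZ states, $h-1$ to imprint phases, $D$ to collect the phases, and one to process them. This gives the following result, proved in Appendix C.

**Theorem 2 (Programmability at the light-cone scale).** For every $\delta\in(0,1)$ there are $c,C,t_0>0$ such that the following holds for $t\ge t_0$. Let $g:[1/2,2]^{h-1}\to[-1,1]$ have Lipschitz constant at most $c\,t^{D+1}$. Suppose a Boolean circuit with at most $t^{1/4}$ gates evaluates $g$ to within $\delta/4$ on inputs with $\lceil(D+1)\log_2t\rceil$ binary places. Then the model has a product initial state for which

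$$\big|f(J)-g(J_1/J_h,\dots,J_{h-1}/J_h)\big|\le\delta\qquad\text{for all }J\in[1/2,1]^h .$$

The conditions on the box and on $K$ are as in Theorem 1.

It remains to choose a function $g$ with large rank across every cut.

**Proof of Theorem 1.** Write $w_a=\ln J_a$ and $\mathcal B=[1/2,1]^h$. Define

$$q(w)=\frac12\sum_{a<b}\frac{(w_a-w_b)^2}{a+b},\qquad g_\lambda(J)=\cos(\lambda q(w)).$$

This function depends only on the ratios $J_a/J_h$, with Lipschitz constant $O(\lambda)$. For an integer $\lambda\le t^{D+1}$, it can be evaluated as required by a circuit of size polylogarithmic in $t$. Theorem 2 therefore gives $|f-g_\lambda|\le1/4$ on $\mathcal B$ for some $\lambda=\Theta(t^{D+1})$.

Fix $A$, and assume without loss of generality that $k=|A|\le h-k$. View $e^{i\lambda q}$ on $\mathcal B$ as the kernel of an integral operator across this cut, using Lebesgue measure. Changing variables to $w$ multiplies the kernel by $\prod_ae^{w_a/2}$, which is a contraction on each side. Terms of $q$ involving only one side contribute unitary multipliers. What remains is

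$$\exp\Big(-i\lambda\sum_{a\in A,\ b\notin A}\frac{w_aw_b}{a+b}\Big).$$

Choose $k$ indices outside $A$. The corresponding $k\times k$ matrix $\Gamma_{ab}=1/(a+b)$ is a Cauchy matrix, so it is invertible. With the other $h-2k$ variables fixed, the operator is a restricted Fourier transform followed by a unitary multiplier. By Plancherel's theorem, its norm is at most $(2\pi/\lambda)^{k/2}|\det\Gamma|^{-1/2}$.

The other variables range over a set of measure at most one, so Minkowski's inequality and Cauchy–Schwarz give the same bound for the full operator. The conjugate kernel has the same norm. Every singular value of $g_\lambda$ is therefore $O(\lambda^{-k/2})$.

Applying this estimate to $g_{2\lambda}$ and constant test functions shows that $\int_{\mathcal B}g_{2\lambda}\to0$. Thus the mean of $g_\lambda^2=(1+g_{2\lambda})/2$ over $\mathcal B$ tends to $1/2$. By the Eckart–Young theorem, any rank-$r$ function has mean squared distance at least

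$$\tfrac12-o(1)-O(r\lambda^{-k})$$

from $g_\lambda$ on $\mathcal B$.

If $r\le c'\lambda^k$ for a small constant $c'$, and $t$ is large, this exceeds $1/4$. The RMS distance from $f$ is then at least $1/2-1/4=1/4$ on $\mathcal B$. Since $\mathcal B$ fills a fraction $4^{-h}$ of $[-1,1]^h$, the RMS distance on the whole domain is at least $2^{-h-2}$. ∎

## IV. Consequences for learning quantum functions

We compare FTCI with the simplest surrogate, a table that returns the value of $f$ at a nearby grid point.

**Corollary 1 (Query costs).** Fix $\varepsilon\le2^{-h-3}$ and let $t\to\infty$.

1. A table of $O(t^{(D+1)h})$ values approximates any lattice quantum function uniformly within $\varepsilon$.
2. For homogeneous Hamiltonians and exact evolution, $O(t^{(D+1)(h-1)+1})$ values suffice.
3. On the example of Theorem 1, FTCI with one dictionary per coupling needs $\Omega(t^{2(D+1)\lfloor h/2\rfloor})$ queries to reach RMS error $\varepsilon$, even without noise.

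**Proof.** Appendix A gives a function $f_\ell$ uniformly within $\varepsilon/4$ of $f$, with partial derivatives $O(t^{D+1})$. A grid whose spacing is a small constant times $t^{-(D+1)}$ proves the first claim.

For the second, write $J=\kappa J'$, with $J'$ on the boundary of the cube and $0\le\kappa\le1$. For a homogeneous Hamiltonian, changing $\kappa$ only rescales time. A single-site observable fails to commute with $O(1)$ terms, so $|\partial_\kappa f_\ell(\kappa J')|=O(t)$. We need $O(t)$ grid points for $\kappa$, and $O(t^{(D+1)(h-1)})$ for $J'$.

For the third, cross interpolation at rank $r$ reads at least the $r^2$ entries of a pivot matrix. The local inversions in FTCI cannot increase this rank. Apply Theorem 1 at the middle cut. ∎

For even $h$, FTCI thus saves at most a constant factor over a Cartesian table in the worst case. On our example with exact evolution, it loses a factor $\Omega(t^D)$ to a table that separates the overall scale from the ratios.

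## V. Comparison to existing work

### A. Tensor-network surrogates and simulation

Ref. [2] proves a sufficient condition for small bond dimension, based on Pauli spreading, for circuits with one initial encoding layer. Its evidence for compressibility of Hamiltonian dynamics is numerical. Nair and Ferrie [4] construct tensor-train surrogates on local patches of parameter space. Our bounds concern a parameter region of fixed size at growing times.

Deriving low rank from analytic parameter dependence is standard [5]. So is the oscillatory-integral estimate in the proof of Theorem 1 [6]. Bounds for tensor-network representations of the evolution itself [7, 8] concern cuts in space, and do not determine ranks between couplings.

### B. Many-body metrology

GHZ phase sensing [9] and phase estimation [10] are standard ingredients. Lieb–Robinson bounds have been used to limit metrological precision [11, 12], and enhanced sensitivity from many-body Hamiltonian dynamics is studied in Refs. [13, 14].

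A large derivative near one operating point does not imply large rank. We need the full resolution across a fixed parameter region, for several couplings at once, with decoding performed by the same static Hamiltonian. We are not aware of an earlier construction with these properties, or of an earlier matching bound on the bond dimension between couplings.

### C. Hamiltonian computing

Attaching gates to hopping terms goes back to Feynman [15]. Parallel clocks that reduce to free fermions, and programs stored in the initial state, appear in Refs. [16–19]. Our logic lanes and pointer mechanism adapt these ideas, and the spreading of an XX domain wall is well understood [20].

We add the sensing lanes of Eq. (2), which let the computation query the Hamiltonian's own couplings without disturbing its clock. We also schedule the lanes so that, in any dimension, they perform order $t^{D+1}$ useful queries in time $t$.

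## VI. Discussion and outlook

For a fixed number of couplings and fixed absolute accuracy, local lattice dynamics always has a bond dimension that is polynomial in time and independent of system size. We have found the exact worst-case exponent. Assuming time independence, translation invariance and product initial states does not lower it.

The extremal model is engineered, its constants are large, and its initial state depends on $t$. We do not prove a lower bound for the Heisenberg chain itself. Additional structure can help: if all terms commute, the light cone does not grow, and the proof of Proposition 1 gives $O(t^{\lfloor h/2\rfloor})$ at fixed accuracy. It remains open where familiar interacting chains lie, and what the optimal joint dependence on $t$ and $\varepsilon$ is.

## Appendix A: Proof of Proposition 1

We use the following form of the Lieb–Robinson bound [21, 22]. Consider a piecewise constant nearest-neighbor Hamiltonian with uniformly bounded terms, acting for time $t$, and a single-site observable of norm at most one. Deleting all terms beyond distance $\ell$ from that site changes the evolved observable in norm by at most

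$$C_0e^{vt-\ell}. \tag{A1}$$

The constants depend only on $D$ and the bound on the terms. A product formula is such an evolution of duration $Bt$, so the estimate is uniform in $K$.

First suppose that $O$ acts on one site. Choose $\ell=O(t+\log(1/\varepsilon))$ so that the truncated evolution $U_\ell$ gives a function $f_\ell$ uniformly within $\varepsilon/4$ of $f$. Only $O(\ell^D)$ terms remain, so Duhamel's formula gives $|\partial_af_\ell|=O(t\ell^D)$.

The expression $f_\ell(z)=\langle\psi|U_\ell(z)^{-1}OU_\ell(z)|\psi\rangle$ is entire in $z\in\mathbb C^h$. For Hermitian $X,Y$ we have $\|e^{-i(X+iY)\tau}\|\le e^{|\tau|\|Y\|}$. Hence

$$|f_\ell(z)|\le\exp\Big(\sigma\sum_a|\operatorname{Im}z_a|\Big),\qquad\sigma=O(t\ell^D).$$

For a convex combination of observables, truncate around each site separately and average. All these bounds persist.

Substitute $z_a=(\omega_a+\omega_a^{-1})/2$ with $|\omega_a|=2$, so that $|\operatorname{Im}z_a|\le1$. Cauchy's estimate bounds the Chebyshev coefficient of multidegree $(k_1,\dots,k_h)$ by $2^he^{h\sigma}2^{-\sum_ak_a}$. Discarding all terms with some $k_a\ge Q$ therefore costs at most $h4^he^{h\sigma}2^{-Q}$ uniformly. This is at most $\varepsilon/2$ for some $Q=O(\sigma+\log(1/\varepsilon))$.

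The remaining coefficient tensor has $h$ legs of dimension $Q$. Its rank across $A$ is at most $Q^{\min(|A|,h-|A|)}$, and successive singular value decompositions give the stated MPS. ∎

## Appendix B: Proof of Lemma 1

Particles on the same line of a lane cannot overtake one another, so we label them by their order. The dynamics takes place in $\ell^2(\mathcal Y)\otimes\mathcal K$. Here $\mathcal Y$ is the set of position configurations, and $\mathcal K$ holds the particle qubits and the memories in $\mathcal Q$.

Let $H_{\rm free}$ have the same hopping strengths as $H$, with all gates and phases removed. The forward hop of a labeled particle is a partial isometry. Thus $\|H\|$ and $\|H_{\rm free}\|$ are at most four times the number of particles, which is polynomial in $t$.

Call a lane *started* if one of its particles has coordinate at least $0$. Call it *finished* if all its active particles have coordinate at least $L+1$. A configuration is *bad* if, for some $s<s'$, lane $s$ is unfinished while lane $s'$ has started.

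### 1. Removing the gates

Consider a line with positions $y_1>y_2>\cdots$. Form the product of the gates $V_{i,x}$ with $i$ active and $0\le x<\min(y_i,L)$, in the order of the sweep. In sensing lane $a$, also include the scalar $e^{-i\theta_a\Delta}$, where $\Delta$ is the total displacement of all particles on the line.

Suppose active particle $i$ hops forward from $y_i\in\{0,\dots,L-1\}$. The new gate $V_{i,y_i}$ commutes with all later factors, since those involve other particles and sites smaller than $y_i$. The product is therefore multiplied on the left by exactly the unitary attached to the hop. The same holds for every other forward hop, because its unitary is a scalar.

Different lines of a lane act on disjoint qubits. Multiply their products to obtain $W_s(\mathbf y)$, and define the unitary

$$W=\sum_{\mathbf y}|\mathbf y\rangle\langle\mathbf y|\otimes W_S(\mathbf y)\cdots W_1(\mathbf y).$$

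Let $\mathbf y$ be a configuration that is not bad, and consider a forward or backward hop from it in lane $s$. If the attached unitary is not a scalar, lane $s$ is unfinished. No later lane has then started, so $W_{s'}(\mathbf y)$ is a scalar for all $s'>s$. In either case, the unitary commutes with the factors from later lanes. Consequently

$$(HW-WH_{\rm free})\big(|\mathbf y\rangle\otimes|\xi\rangle\big)=0\qquad\text{for all }\xi\in\mathcal K .$$

The initial state $\Psi$ satisfies $W\Psi=\Psi$. Let $p(\tau)$ be the probability of a bad configuration under the free evolution. Duhamel's formula gives

$$\big\|e^{-iHt}\Psi-We^{-iH_{\rm free}t}\Psi\big\|\le t\,\big(\|H\|+\|H_{\rm free}\|\big)\max_{0\le\tau\le t}\sqrt{p(\tau)}. \tag{B1}$$

### 2. The motion of one train

Under $H_{\rm free}$, each line is an XX chain. The Jordan–Wigner transformation turns it into free fermions in a Slater determinant state. The number of particles in any region is then distributed as a sum of independent Bernoulli variables [23, Theorem 7]. Its mean is the sum of the single-particle probabilities for that region.

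Fix a line of lane $s$ and a time $\tau\le t$. Write $d=d_s$ and $u=\rho_s\tau$. The displacement $X$ of a single particle has a symmetric distribution, whose amplitudes are the Fourier coefficients of $e^{-2iu\cos k}$. Apply Parseval's identity to the first two derivatives of this function, and to its translate by $i/2$. This gives

$$\mathbb EX^2=2u^2,\qquad\mathbb EX^4=6u^4+2u^2,\qquad\mathbb Ee^X\le e^{4u\sinh(1/2)}\le e^{3u}.$$

**Early times.** If $\tau\le d/12$, then $3u\le d/2$. The probability that some particle has coordinate at least $0$ is at most

$$n_0\Pr[X\ge d]\le n_0e^{-d/2}\le n_0e^{-L/2}. \tag{B2}$$

**Late times.** If $\tau\ge32d$, then $u\ge16d\geq1$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge u,$$

so $\mathbb EX_+\ge u/2$. The mean number of particles at coordinates at least $L+1$ is

$$\mu=\mathbb E\min\{(X-d-L)_+,n_0\}\ \ge\ \mathbb EX_+-d-L-\mathbb E(X-n_0)_+ .$$

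Since $(x-n_0)_+\le x^2/(4n_0)$ and $n_0\ge2u$, the last expectation is at most $u/4$. Hence $\mu\ge u/4-2d\ge2d\ge2L$.

If at least $L$ particles lie in this region, all active particles do, because they lead the train. The Chernoff bound now gives

$$\Pr[\text{some active particle has coordinate}\le L]\le e^{-\mu/8}\le e^{-L/4}. \tag{B3}$$

### 3. Combining the lanes

For $s<s'$ we have $32d_s\le d_{s'}/12$. At every time, either (B3) applies to lane $s$ or (B2) applies to lane $s'$. A union bound over lines and pairs of lanes gives $p(\tau)\le\operatorname{poly}(t)e^{-L/4}$. Since $L=\Theta(t)$, the right side of (B1) is $e^{-\Omega(t)}$.

Finally, $t\ge32d_S$. Under the free evolution, all lanes are therefore finished at time $t$, except with probability $e^{-\Omega(t)}$. On such configurations, $W$ acts on $\mathcal K$ as $U_S\cdots U_1$ times a phase. Tracing out the positions proves the lemma. ∎

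## Appendix C: Proof of Theorem 2

Let $N=2^\nu$ be the largest power of two with $h(D+2)N\le L/2$. Put $M=N^{D+1}=\Theta(t^{D+1})$.

### 1. Layout

For each $a<h$ and $0\le j<(D+1)\nu$, we reserve a rectangular *brick* of sites.

- If $j<\nu$, it is a segment of $2^j$ sites along the first axis. These sites are light for sensing lane $a$.
- If $j\ge\nu$, it has $2^j/N$ sites, which are heavy for sensing lane $a$. Its first side has length $\max(1,2^j/N^D)$. Its other sides are powers of two not exceeding $N$, with product $\min(2^j/N,N^{D-1})$.

For each $a$, the first sides sum to at most $2N+D\nu\le(D+2)N$. We can therefore place all bricks side by side in the first half of $\mathcal Q$, with their lowest corners on the first axis.

The memory at each lowest corner starts in $|+\rangle$. The leading particle of each train has pointer $1$. All other particle and memory qubits start in $|0\rangle$, and unspecified instructions are trivial. This is a product state.

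### 2. Acquiring the phases

The first $D$ lanes point along the successive positive axes and have one active particle per train. Such a particle can implement

$$|b\rangle|0\rangle\cdots|0\rangle\mapsto|b\rangle|b\rangle\cdots|b\rangle,\qquad b\in\{0,1\},$$

on a segment of memories. It applies a CNOT from memory to data at the first site, CNOTs from data to memory at the interior sites, and a SWAP at the last site. Its data qubit returns to $|0\rangle$, so it can process further segments. A segment of length one needs no gate. Doing this along each axis in turn spreads every corner qubit into a GHZ state on its brick.

Next come the $h-1$ sensing lanes. They point along the first axis and have $N$ active particles per train. On the all-ones branch of a brick, each light site contributes the phase $e^{2i\theta_a}$, and each heavy site contributes $e^{2iN\theta_a}$. Brick $(a,j)$ thus acquires the relative phase $e^{2i\cdot2^j\theta_a}$.

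The following $D$ lanes repeat the first $D$ in reverse order and with reversed directions. All their gates are involutions, so they undo the spreading. Corner $(a,j)$ is left in the state

$$\big(|0\rangle+e^{2i\cdot2^j\theta_a}|1\rangle\big)/\sqrt2 .$$

For each $a$, the corners together hold $M^{-1/2}\sum_{m=0}^{M-1}e^{2im\theta_a}|m\rangle$.

### 3. The decoding circuit

Apply an inverse quantum Fourier transform to each of these registers. For any $\eta\in(0,1)$, the result estimates $2\theta_a$ modulo $2\pi$ to within $O(1/(\eta M))$, with probability at least $1-\eta$ [10]. There is no ambiguity here, since $\theta_a\in[\arctan\frac12,\arctan2]$. Take $\eta=\delta/(16h)$.

Reversibly clip the angle estimates to this interval, compute their tangents to the required number of places, and evaluate the Boolean circuit for $g$. Clip its output to a number $\gamma\in[-1,1]$. Compare $(1+\gamma)/2$ with a uniformly random binary fraction prepared by Hadamard gates. The comparison bit has $Z$-expectation $\gamma$, up to rounding. No intermediate measurement is needed.

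The Solovay–Kitaev theorem compiles the Fourier transforms into Hadamard, $\pi/8$ and CNOT gates, to any fixed accuracy and with polylogarithmic overhead [24]. For large $t$, the whole circuit has at most $G=t^{1/3}$ gates and qubits.

### 4. Executing the circuit in one sweep

The last lane points along the positive first axis and has $L$ active particles per train. We use only the line through the corners. Gates $V_{i,x}$ and $V_{i',x'}$ commute when $i\ne i'$ and $x\ne x'$. We may therefore regard the sweep as passing the whole active train through one site at a time.

View the data, accumulator and pointer qubits of the train as three tracks of length $L$. A SWAP instruction between one track and a memory shifts that track one place toward the rear and inserts the memory's content at the front. Placing data SWAPs at the corners loads all corner qubits into the data track. The zeros behind them serve as ancillas.

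The second half of the line has unused memories in state $|0\rangle$. There, shifting the data track moves the pointer and accumulator one step forward relative to the data. Shifting both other tracks moves them one step backward.

To apply a one-qubit gate, move the pointer to the target and use a pointer-controlled instruction. To apply a CNOT, swap its control into the accumulator, move to the target, apply the gate, move back, and swap again. These swaps and the gate are also pointer-controlled. Finally, move the pointer to the output qubit and deposit that qubit in a memory with a pointer-controlled SWAP.

This takes $O(G^2)=o(L)$ instructions and shifts. The instructions fit on the line, and only zeros are shifted off the ends of the tracks. By translation invariance, we may position the layout so that the output memory is the qubit measured by $O$.

### 5. Finite boxes and errors

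As boxes increase to $\mathbb Z^D$, their Hamiltonians in this particle sector are uniformly bounded and converge strongly to $H$. The expectation values therefore converge to the one described by Lemma 1. By (A1), any box containing the sites within distance $Ct$ of $O$ gives this value up to $e^{-\Omega(t)}$, provided $C$ is large enough.

For a product formula, first use (A1) to truncate both evolutions to $O(t^D)$ sites. The first-order Trotter error [25] is then at most

$$\frac{t^2}{2K}\sum_{b<b'}\big\|[H^{(b)},H^{(b')}]\big\|=O(t^{D+2}/K).$$

The Boolean circuit contributes error at most $\delta/4$. Each of the six other contributions can be made at most $\delta/8$:

1. failure of phase estimation, by our choice of $\eta$;
2. the error $O(1/(\delta M))$ in the ratios, multiplied by the Lipschitz constant $ct^{D+1}$, by taking $c$ small;
3. gate compilation and output rounding;
4. the error in Lemma 1, by taking $t_0$ large;
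5. finite-size and truncation errors;
6. the Trotter error, by taking $C$ large.

The total is at most $\delta$. ∎
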